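\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb R}
\newcommand{\bbP}{\mathbb P}
\DeclareMathOperator{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\begin{document}

\title{On Purely Private Covariance Estimation,\\ One Singular Value at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of d'Orsi and Novikov \cite{DN} that
nuclear-Laplace noise releases a $d$-dimensional covariance matrix under pure
differential privacy with error $O(d^{1+1/p}/\eps n)$ in all $p$-Schatten norms
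at once. We condition on all singular values of the noise but one, and apply an
inequality for univariate polynomials that follows in a few lines from Jensen's
inequality.

The proof yields the leading constant $2\pi$ with exponentially small failure
probability, and this constant is the best possible for the mechanism. In
particular, the constant $3$ stated in \cite{DN} has to be corrected: we show
that the bound with that constant fails with high probability.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:introduction}
Let $x_1,\ldots,x_n$ be points of the Euclidean unit ball of $\R^d$, with
covariance matrix
\[
  \Sigma:=\tfrac1n\sum_{i=1}^n x_ix_i^\top\,.
\]
We wish to publish an approximation of $\Sigma$ under pure differential privacy
(\cite{DMNS}). That is, we look for a randomized algorithm $\mathcal A$ such that
\[
  \bbP(\mathcal A(X)\in S)\le e^{\eps}\cdot\bbP(\mathcal A(X')\in S)
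\]
for all measurable $S$, whenever the dataset $X'$ is obtained from $X$ by
replacing one point. Such an algorithm is called $\eps$-DP.

For $n\ge d^2/\eps$, the optimal Frobenius error is of order $d^{3/2}/\eps n$
(\cite{Nik}). The main theorem of \cite{DN} extends the upper bound to all
Schatten norms, using the $K$-norm mechanism of \cite{HT} for the nuclear norm.
Its core is a bound on the spectral norm of the noise, stated with failure
probability $\exp(-\Omega(d^{1/3}))$. Recently, \cite{DNM} extended that analysis
to failure probability $2^{-\Omega(d)}$, and used it to obtain rates that are
optimal up to constant factors for every $p$ and every sample size.

In this work, we derive the spectral norm bound, with its sharp constant, from a
one-dimensional computation.

\paragraph{Notation.}
We write $\norm{A}_{\mathrm S_p}$ for the $\ell_p$ norm of the vector of singular
values of $A$. The cases $p=\infty$ and $p=1$ are the spectral norm $\norm A$ and
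the nuclear norm $\norm A_*$. Logarithms are natural.

\subsection{Results}
We analyze the mechanism of \cite{DN} without modification.

\begin{algorithm}[ht]
\caption{Nuclear-Laplace Perturbation (\cite{HT,DN})}\label{alg:main}
\textbf{Input:} $\Sigma$, $n$, $\eps$
\begin{enumerate}
\item Set $\rho=2/(\eps n)$ and sample $Z\in\R^{d\times d}$ with density
      proportional to $\exp(-\norm Z_*/\rho)$.
\item Output $\hat\Sigma=\Sigma+Z$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\eps>0$ and $0<\eta\le1$. Algorithm~\ref{alg:main} is $\eps$-DP and takes
polynomial time. With probability at least $1-d\exp(-\eta^{3/2}d)$,
\[
  \norm{\hat\Sigma-\Sigma}_{\mathrm S_p}
  \le(1+\eta)\,\frac{2\pi\, d^{\,1+1/p}}{\eps n}
  \qquad\text{for all }p\in[1,\infty].
\]
\end{theorem}

For instance, $\eta=0.1$ gives a constant below $7$ with failure probability
$e^{-\Omega(d)}$. Theorem~\ref{thm:main} is Theorem~1.1 of \cite{DN} with a
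smaller failure probability, but with $2\pi(1+\eta)$ in place of the constant $3$
stated there. Our second result shows that this change is forced: the statement
with $3$ is false, and so is the statement with any constant below $2\pi$.

\begin{theorem}\label{thm:lower}
The output of Algorithm~\ref{alg:main} has the following properties.
\begin{enumerate}
\item[(i)] For every $d$,
  $\ \bbP\big(\norm{\hat\Sigma-\Sigma}\le 3d/(\eps n)\big)\le\frac43\cdot0.93^d$.
\item[(ii)] For every fixed $c<2\pi$,
  $\ \bbP\big(\norm{\hat\Sigma-\Sigma}\le cd/(\eps n)\big)\to0$ as $d\to\infty$.
\end{enumerate}
\end{theorem}

We prove part (i) directly, and read part (ii) off a limit theorem of \cite{KPT}.
Neither is used in the proof of Theorem~\ref{thm:main}. The correction does not
affect applications that only need $\norm Z\le O(d/\eps n)$, such as the
projection mechanisms of \cite{DN,DNM}.

\section{Techniques}\label{sec:techniques}
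We first recall how \cite{DN} bound $\norm Z$. Starting from the classical joint
density of the singular values, they split the spectrum into its sum $R$ and a
point $w$ of the simplex. They bound the Hessian of the log-density of $w$ and
apply concentration for strongly log-concave measures three times, each time on a
smaller set with larger curvature. Bernstein's inequality then handles $R$.

The density of $w$, however, vanishes on the hyperplanes $w_i=w_j$. It is
log-concave only once an ordering of the coordinates is fixed, and then the
identity $\E w_i=1/d$, which centers the concentration bounds, no longer holds.
This is the origin of the incorrect constant.

\paragraph{Isolating one singular value.}
We keep the classical density and use none of the later steps. Take $\rho=1$ and
list the singular values in random order. Given all the others, the first has
density proportional to $\abs{P(x)}e^{-x}$, where $P$ is an even polynomial of
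degree $2d-2$. It turns out that \emph{every} density of this form has
exponentially small mass beyond $(1+\eta)\pi d$. So we need no information about
the other singular values, and a union bound finishes the proof.

\paragraph{Shrinking by a random factor.}
If $P$ were a monomial, the substitution $x\mapsto sx$ with $0<s<1$ would compute
the moment generating function of this density, as it does for the Gamma law. For
general $P$ this fails, since $sx$ may be close to a root. We therefore
substitute $x\mapsto Ux$ for a \emph{random} factor $U$ with $\E\abs U=s$. When
$U$ is built from the Poisson kernel, the average loss in $\log\abs P$ is at most
a constant per degree, wherever the roots are.

\paragraph{Origin of the ideas.}
It is classical that a polynomial of degree $m$ weighted by $e^{-\abs x}$
essentially lives on $[-\pi m/2,\pi m/2]$. This is a case of the infinite-finite
range inequalities of Mhaskar and Saff (\cite{MS84,MS87}), and
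Lemma~\ref{lem:poly} below is an exponential-moment version of it. Bounding a
polynomial through the substitution $z+1/z$ and subharmonicity goes back to
Bernstein. Weighted polynomials have also been used before to locate the extreme
particles of log-gases, see for instance \cite{Blo}. What we add is the average
over dilations. It gives an explicit $L^1$ bound in one step, with no equilibrium
measure and no comparison of $L^1$ and $L^\infty$ norms. We do not rely on any
result of these papers.

\section{Future work}\label{sec:future}
Theorem~\ref{thm:lower} concerns Algorithm~\ref{alg:main} only. We do not know
the best leading constant among all $\eps$-DP estimators, which may for example
exploit the symmetry of $\Sigma$. In another direction, \cite{DNM} conjecture an
analogue of the spectral norm bound for tensors. Our argument needs the singular
value decomposition, and so does not apply there.

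\section{Analysis of the additive mechanism}\label{sec:analysis}
This section contains the whole proof of Theorem~\ref{thm:main}.

\paragraph{Setup.}
The error analysis uses two textbook facts: the Jacobian of the singular value
decomposition, and the subharmonicity of $\log\abs F$ for a polynomial $F$.

\begin{fact}[{\cite[Proposition 4.1.3]{AGZ}}]\label{fact:svd}
Suppose the density of a random matrix in $\R^{d\times d}$ is a symmetric
function $g$ of its singular values. Then the singular values, listed in
uniformly random order, have density proportional to
$g(\sigma)\prod_{i<j}\abs{\sigma_i^2-\sigma_j^2}$ on $[0,\infty)^d$.
\end{fact}

\begin{fact}[{\cite[Theorem 2.4.1]{Ran}}]\label{fact:poisson}
Let $0<r<1$, and let the random angle $\theta$ have the Poisson density
$\frac1{2\pi}\cdot\frac{1-r^2}{1-2r\cos\theta+r^2}$. Then
$\log\abs{F(r)}\le\E\log\abs{F(e^{i\theta})}$ for every polynomial $F$.
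\end{fact}

The following lemma is the main step.

\begin{lemma}\label{lem:poly}
For every polynomial $P$ of degree less than $m$ and every $0<s<1$,
\[
  \int_\R\abs{P(x)}\,e^{-s\abs x}\,dx\ \le\
  \Big(\cot\frac{\pi s}4\Big)^{m}\int_\R\abs{P(x)}\,e^{-\abs x}\,dx\,.
\]
\end{lemma}

\begin{proof}
Let $\varphi=\pi s/2$ and $r=\tan(\varphi/2)$, and draw $\theta$ as in
Fact~\ref{fact:poisson}. By the half-angle formulas, its density is
$\frac{\cos\varphi}{2\pi(1-\sin\varphi\cos\theta)}$. Put
\[
  u(z):=\frac{z+1/z}{r+1/r}\,,\qquad U:=u(e^{i\theta})=\sin\varphi\cos\theta\,.
\]
Pairing $\theta$ with $\theta+\pi$ gives
\[
  \E\abs U
  =\frac1\pi\int_{-\pi/2}^{\pi/2}
     \frac{\cos\varphi\sin\varphi\cos\theta}{1-\sin^2\varphi\cos^2\theta}\,d\theta
  =\frac1\pi\Big[\arctan(\tan\varphi\sin\theta)\Big]_{-\pi/2}^{\pi/2}
  =s\,.
\]
Fix $x\in\R$. Since $\deg P<m$, the function $F(z):=z^m\,u(z)\,P(x\,u(z))$ is a
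polynomial. It satisfies $F(r)=r^mP(x)$ and
$\abs{F(e^{i\theta})}=\abs{U\,P(xU)}$. By Fact~\ref{fact:poisson}, and then by
Jensen's inequality,
\[
  r^m\abs{P(x)}\,e^{-s\abs x}
  \ \le\ \exp\E\Big[\log\abs{U\,P(xU)}-\abs{xU}\Big]
  \ \le\ \E\Big[\abs U\,\abs{P(xU)}\,e^{-\abs{xU}}\Big].
\]
Integrate over $x$. As $U\neq0$ almost surely, Tonelli's theorem and the
substitution $y=xU$ turn the right-hand side into
$\int_\R\abs{P(y)}e^{-\abs y}\,dy$.
\end{proof}

The bound on the noise is now a Chernoff bound.

\begin{theorem}\label{thm:spectral}
Let $Z\in\R^{d\times d}$ have density proportional to $\exp(-\norm Z_*/\rho)$.
For $0<\eta\le1$,
\[
  \bbP\big(\norm Z>(1+\eta)\,\pi\rho d\big)\le
  d\exp\big(-\tfrac43\,\eta^{3/2}d\big).
\]
\end{theorem}

\begin{proof}
By scaling, assume $\rho=1$. Let $\sigma_1,\ldots,\sigma_d$ be the singular
values in uniformly random order. By Fact~\ref{fact:svd}, given
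$\sigma_2,\ldots,\sigma_d$, the density of $\sigma_1$ on $[0,\infty)$ is
proportional to $\abs{P(x)}e^{-x}$, where $P(x)=\prod_{j\ge2}(x^2-\sigma_j^2)$.
Since $P$ is even, Lemma~\ref{lem:poly} also holds with both integrals over
$[0,\infty)$. Apply it with $m=2d$ and $s=1-2\alpha/\pi$, where
$\alpha=\sqrt\eta$, and average over $\sigma_2,\ldots,\sigma_d$:
\[
  \E e^{2\alpha\sigma_1/\pi}
  \le\cot^{2d}\Big(\frac\pi4-\frac\alpha2\Big)
  =\exp\Big(2d\int_0^\alpha\frac{dt}{\cos t}\Big)
  \le\exp\Big(2d\alpha+\frac23d\alpha^3\Big).
\]
The last step uses $1/\cos t\le1/(1-t^2/2)\le1+t^2$ on $[0,1]$. By Markov's
inequality, $\bbP\big(\sigma_1>(1+\alpha^2)\pi d\big)\le\exp(-\frac43d\alpha^3)$.
The $\sigma_i$ are identically distributed, so a union bound gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The error bound follows from Theorem~\ref{thm:spectral}, because
$\rho=2/(\eps n)$ and $\norm Z_{\mathrm S_p}\le d^{1/p}\norm Z$ for all $p$.

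As in \cite{DN}, privacy and running time are those of the $K$-norm mechanism
(\cite{HT}). Replacing one point changes $\Sigma$ by at most $2/n$ in nuclear
norm. By the triangle inequality, the output density then changes by a factor of
at most $e^{2/(n\rho)}=e^\eps$. To sample the noise, write $Z=RW$, where
$R\sim\mathrm{Gamma}(d^2+1,\rho)$ and $W$ is an independent uniform point of the
nuclear unit ball. Indeed, the density of $RW$ at $A$ is proportional to
$\int_{\norm A_*}^\infty e^{-t/\rho}\,dt$. This ball lies between the Frobenius
balls of radii $d^{-1/2}$ and $1$, and one singular value decomposition tests
membership in it. Hence $W$ can be drawn in polynomial time by a standard sampler
for convex bodies.\footnote{Such samplers are approximate, which is harmless.
Given a membership oracle for a convex body in $\R^N$, and inner and outer balls
whose radii have ratio $\mathrm{poly}(N)$, one can sample with density within a
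factor $e^{\pm\beta}$ of uniform in expected time
$\mathrm{poly}(N,\log(1/\beta))$ (\cite{MV}; see also \cite[Appendix A]{HT}). The
density of $Z$ is then correct up to the same factor, so running the algorithm
with $\eps-2\beta$ in place of $\eps$ is $\eps$-DP. For
$\beta=\eta^{3/2}\min\{\eps,1\}/40$, Theorem~\ref{thm:spectral} applied with
$0.9\eta$ shows that the error bound and the probability in
Theorem~\ref{thm:main} hold unchanged.}
\end{proof}

\section{Optimality of the constant}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Rescale so that $\rho=1$. The threshold $cd/(\eps n)$ becomes $cd/2$.

(i) This time list the singular values of $Z$ in decreasing order. By
Fact~\ref{fact:svd}, given $\sigma_2,\ldots,\sigma_d$, the density of
$\sigma_1=\norm Z$ is proportional to $h(x)\,x^{2d-2}e^{-x}$, where
\[
  h(x):=\prod_{j\ge2}\max\big\{0,\ 1-\sigma_j^2/x^2\big\}
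\]
is nondecreasing on $(0,\infty)$. Let $G\sim\mathrm{Gamma}(2d-1,1)$. A
nondecreasing and a nonincreasing function of $G$ have nonpositive covariance, so
for every $t>0$,
\[
  \bbP(\sigma_1\le t\mid\sigma_2,\ldots,\sigma_d)
  =\frac{\E_G\big[h(G)\mathbf 1_{G\le t}\big]}{\E_G h(G)}
  \le\bbP(G\le t)\le e^{t/3}\E e^{-G/3}
  =e^{t/3}\Big(\frac34\Big)^{2d-1}.
\]
For $t=3d/2$ the right-hand side is $\frac43(9\sqrt e/16)^d\le\frac43\cdot0.93^d$.

(ii) Write $Z=RW$ as in the proof of Theorem~\ref{thm:main}. Corollary~1.6 of
\cite{KPT} states that the empirical distribution of the singular values of
$d\cdot W$ converges weakly, almost surely, to the law on $(0,\pi)$ with density
\[
  \frac2{\pi^2}\log\frac{\pi+\sqrt{\pi^2-x^2}}{x}\,.
\]
This density is positive on $(0,\pi)$. So for fixed $b$ with $c/2<b<\pi$, we have
$d\norm W>b$ with probability tending to $1$. Since $R/d^2\to1$ in probability,
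also $\norm Z=R\norm W>cd/2$ with probability tending to $1$.
\end{proof}

\phantomsection
\end{document}
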